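\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathbb H}
\newcommand{\bw}{\mathbf w}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Complexity of Fully Coupled Forward-Backward Stochastic Difference Equations: An Exact Spectral Exponent for Complete Noise and Sharp Asymptotics for I.I.D.\ Noise}
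\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many evaluations of the coefficients are needed to solve a fully coupled nonlinear forward--backward stochastic difference equation on infinite horizon with accuracy \(\varepsilon\). The coefficients are random, their Lipschitz bounds form a given \(2\times2\) coupling matrix, and the discount exceeds the threshold set by its spectral radius. Let \(d\) be the dimension of the noise and \(z_+>1\) the larger root of an explicit quadratic built from the matrix and the discount. When the scenario tree has \(d+1\) branches, we prove that the optimal exponent of \(1/\varepsilon\), in the worst case over state dimensions, is exactly \(p_*=2\log(d+1)/\log z_+\). For i.i.d.\ noise of any law, no adaptive randomized algorithm has an exponent below \(p_*\). For general martingale noise, a multilevel algorithm with weighted conditional sampling has exponent \(p_*+O(\log\log d)\), and its number of evaluations does not depend on the state dimensions. Finally, we show that the exponent still grows like \(\log d\) for a strongly convex linear-quadratic portfolio problem with constraints in a complete market.
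\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations go back to Pardoux and Peng \cite{PP}. When such an equation feeds back into a forward one, the resulting system describes optimality conditions in stochastic control and markets in which valuations influence the state. The classical theory is presented by Ma and Yong \cite{MY}. Backward equations in discrete time were studied by Cohen and Elliott \cite{CE}. Their coupled versions, forward--backward stochastic difference equations (FBS\(\Delta\)Es), also have the structure of the rational expectations models of Blanchard and Kahn \cite{BK}.

On infinite horizon, Ma, Li and Meng \cite{MLM} solved nonlinear FBS\(\Delta\)Es under domination--monotonicity conditions, and Wang \cite{Wang} considered McKean--Vlasov systems. Chen and Zhang \cite{CZ} used no monotonicity. They collected the Lipschitz estimates in a nonnegative \(2\times2\) matrix and proved well-posedness whenever the discount dominates its spectral radius. Their contraction acts on whole adapted processes and uses exact conditional expectations. It therefore leaves open what it costs to compute the solution, even at time zero. The same question arises for their optimal portfolio, which is expressed through the solution of a coupled system.

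Numerical methods for coupled systems in continuous time include those of Delarue and Menozzi \cite{DM} and Bender and Zhang \cite{BZ}. For high-dimensional problems, the multilevel idea of Heinrich \cite{He} and Giles \cite{Gi} led to the multilevel Picard method of E, Hutzenthaler, Jentzen and Kruse \cite{EHJK}. It was extended to gradient-dependent heat equations in \cite{HJK}; see also \cite{Heat}. The upper bound closest to ours is due to Beck, Jentzen, Kleinberg and Kruse \cite{BJKK}. They solve discounted Bellman equations and related fixed-point equations at polynomial cost, for prescribed transition kernels and without a matching lower bound. Finitely many nested expectations are treated by \c{S}en, Hu and Kuhn \cite{SHK}. Query lower bounds for Bellman equations appear in Kearns, Mansour and Ng \cite{KMN} and in \cite{Bell}. We know of no published result that identifies the optimal exponent for fully coupled FBS\(\Delta\)Es.

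The present paper shows that the coupling matrix which guarantees solvability also determines the cost. We consider the system of \cite{CZ},
\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
&X_{t+1}=X_t+b(t,X_t,Y_t,Z_t)+\sigma(t,X_t,Y_t,Z_t)\Delta W_t,\\
&Y_t+Z_t\Delta W_t+\Delta N_t
=e^{-\lambda}\bigl(Y_{t+1}+f(t+1,X_{t+1},Y_{t+1},Z_{t+1})\bigr),\\
&X_0=x_0,
\end{aligned}
\right.
\end{equation}
where \(X_t\in\R^m\), \(Y_t\in\R^n\), \(W\) is a \(d\)-dimensional martingale whose increments have identity conditional covariance, and \(N\) is a martingale strongly orthogonal to \(W\). Let \(\mathcal P,\mathcal Q,\mathcal R,\mathcal S\) be the entries of the coupling matrix. The discount condition of \cite{CZ} implies that
\begin{equation}\label{eq:char}
\mathcal S z^2-\bigl(e^\lambda+e^{-\lambda}(\mathcal P\mathcal S-\mathcal Q\mathcal R)\bigr)z+\mathcal P=0
\end{equation}
has two roots \(z_-<1<z_+\). Put
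\begin{equation}\label{eq:pstar}
p_*:=\frac{2\log(d+1)}{\log z_+}.
\end{equation}
Let \(\mathfrak p\) be the optimal exponent of \(1/\varepsilon\) in the number of coefficient evaluations needed to compute \((Y_0,Z_0)\) with root mean square error \(\varepsilon\). The worst case is taken over the dimensions \(m,n\) and over all normalized random coefficients with the given coupling matrix. Our main result, Theorem~\ref{thm:main}, states that
\[
\begin{aligned}
&\mathfrak p=p_* &&\text{for every scenario tree with \(d+1\) branches (complete noise)},\\
&p_*\le\mathfrak p\le p_*+C\log\log(d+15) &&\text{for i.i.d.\ noise of any law},
\end{aligned}
\]
where \(C\) depends only on \(\lambda\) and the matrix. The upper bound in the second line also holds without independence, and it needs no moments of the noise beyond the second. Thus the solution can be computed at polynomial cost, uniformly in \(m\) and \(n\), throughout the solvability range of \cite{CZ}. On the other hand, the Monte Carlo exponent \(2\) is unattainable as soon as \(d+1>z_+\), including for Gaussian noise.

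The algorithm is a multilevel Picard scheme in the spirit of \cite{EHJK,BJKK}, with the sampling density used for weighted least squares by Cohen and Migliorati \cite{CM}. To handle the coupling we add a short inner iteration at each node and measure the error by an indefinite quadratic form. This yields a convergence rate governed by \(z_+\).

The main difficulty in the lower bound is to hide information from the algorithm without losing a constant factor in every time step, since such a loss would change the exponent. We use long blocks on which the system is linear and attains equality in the Lipschitz estimates. A block of length \(k\) carries \((d+1)^k\) conditional moments back to its initial node. There, one nonlinear operation decodes a sign that remains hidden from anyone who inspects too few descendants. The idea of hiding comes from secret sharing and bounded indistinguishability; see Shamir \cite{Sh} and Bogdanov, Ishai, Viola and Williamson \cite{BIVW}. A packing argument of Sudakov type adapts it to an arbitrary noise law.

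The scope of the lower bound should be noted. The hard coefficients depend on the path of the noise. Their state dimension is independent of \(\varepsilon\), but grows as the exponent approaches \(p_*\). For i.i.d.\ noise that is not complete, we do not close the gap of order \(\log\log d\).

Section~\ref{sec:setting} introduces the model and the characteristic roots. Section~\ref{sec:upper} contains the algorithms. Section~\ref{sec:lower} proves the lower bound and the main theorem. Section~\ref{sec:example} gives upper and lower bounds for a constrained linear-quadratic portfolio problem.

\section{The Infinite-Horizon FBS\texorpdfstring{\(\Delta\)}{Delta}E and Its Characteristic Roots}\label{sec:setting}

In this section we specify the computational problem and prove the comparison estimate that underlies both bounds. We write \(|\cdot|\) for the Euclidean norm of vectors, matrices and tensors, and put \(D:=d+1\), where \(d\ge1\). Let \(E\) be a standard Borel space. A history at time \(t\) is an element \(h\in E^t\). The empty history is \(\varnothing\), and \(he\) denotes \(h\) followed by \(e\in E\).

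\begin{definition}[Noise model]\label{def:noise}
A noise model consists of a probability kernel \(\mu(h,de)\) and a measurable map \(\psi(h,e)\in\R^D\) whose first coordinate is \(1\), such that
\[
\int_E\psi(h,e)\psi(h,e)^\top\mu(h,de)=I_D\qquad\text{for every }h.
\]
The model is called i.i.d.\ if \(\mu\) and \(\psi\) do not depend on \(h\). It is called complete if \(E\) has exactly \(D\) points.
\end{definition}

We equip \(E^{\mathbb N}\) with the law generated by \(\mu\) and with the coordinate filtration \(\{\F_t\}\). The increment \(\Delta W_t\) consists of the last \(d\) coordinates of \(\psi(e_1\cdots e_t,e_{t+1})\). Adapted processes are measurable functions of the history. Since the coordinates of \(\psi(h,\cdot)\) are orthonormal, for every matrix \(A\) with \(D\) columns and every square-integrable vector function \(\zeta\),
\begin{equation}\label{eq:bessel}
\int|A\psi|^2\,d\mu=|A|^2,
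\qquad
\Bigl|\int\zeta\psi^\top d\mu\Bigr|^2\le\int|\zeta|^2\,d\mu .
\end{equation}
In a complete model these coordinates form a basis, so every branch has positive probability and \(N=0\).

For \(v=(y,z)\in\R^{n\times D}\), set
\[
\mathbf F(h,x,v):=\bigl(x+b(h,x,y,z),\ \sigma(h,x,y,z)\bigr)\in\R^{m\times D},
\qquad
\mathbf G(h,x,v):=y+f(h,x,y,z).
\]

\begin{assumption}[Lipschitz condition]\label{ass:lip}
The coefficients are jointly measurable. For given constants \(\mathcal P,\mathcal S>0\) and \(\mathcal Q,\mathcal R\ge0\), and for all arguments,
\begin{align*}
|\mathbf F(h,x,v)-\mathbf F(h,x',v')|^2&\le\mathcal P|x-x'|^2+\mathcal Q|v-v'|^2,\\
|\mathbf G(h,x,v)-\mathbf G(h,x',v')|^2&\le\mathcal R|x-x'|^2+\mathcal S|v-v'|^2.
\end{align*}
\end{assumption}

\begin{assumption}[Discount condition]\label{ass:disc}
We have \(\lambda>0\), and \(e^\lambda\) exceeds the spectral radius of the coupling matrix
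\(\begin{psmallmatrix}\mathcal P&\mathcal Q\\ \mathcal R&\mathcal S\end{psmallmatrix}\).
\end{assumption}

\begin{assumption}[Normalized data]\label{ass:data}
\[
|x_0|^2+\sum_{t=0}^\infty e^{-\lambda t}\,
\E\bigl[|b(t,0,0,0)|^2+|\sigma(t,0,0,0)|^2+|f(t,0,0,0)|^2\bigr]\le1 .
\]
\end{assumption}

\begin{remark}\label{rem:class}
In \cite{CZ}, the two inequalities of Assumption~\ref{ass:lip} are derived from nine componentwise Lipschitz bounds. With the resulting constants, Assumption~\ref{ass:disc} is exactly \cite[Assumption~3.2]{CZ}. Our upper bounds therefore apply under those hypotheses. Our lower bound concerns the whole class defined by the four constants. The value \(1\) in Assumption~\ref{ass:data} only fixes the unit: replacing the coefficients by \(c^{-1}(\mathbf F,\mathbf G)(h,cx,cv)\) and \(x_0\) by \(x_0/c\) preserves Assumption~\ref{ass:lip} and divides the solution by \(c\).
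\end{remark}

A solution of \eqref{eq:fbsde} is required to have \(X,Y,Z\) of finite norm, where \(\|X\|_\lambda^2:=\sum_te^{-\lambda t}\E|X_t|^2\). It is convenient to remove the weight. Put
\[
K=\begin{pmatrix}P&Q\\R&S\end{pmatrix}
:=e^{-\lambda}\begin{pmatrix}\mathcal P&\mathcal Q\\\mathcal R&\mathcal S\end{pmatrix},
\]
and, for \(h\in E^t\),
\[
(F,G)(h,x,v):=e^{-\lambda(t+1)/2}(\mathbf F,\mathbf G)\bigl(h,e^{\lambda t/2}x,e^{\lambda t/2}v\bigr).
\]
Then \(F,G\) satisfy Assumption~\ref{ass:lip} with constants \(P,Q,R,S\), the spectral radius of \(K\) is less than \(1\), and Assumption~\ref{ass:data} becomes
\begin{equation}\label{eq:data}
|x_0|^2+e^\lambda\sum_{t\ge0}\E\bigl[|F(h_t,0,0)|^2+|G(h_t,0,0)|^2\bigr]\le1,
\end{equation}
where \(h_t\) is the random history at time \(t\). Until the end of Section~\ref{sec:lower}, \(X_t\) and \(V_t\) denote the rescaled processes \(e^{-\lambda t/2}X_t\) and \(e^{-\lambda t/2}(Y_t,Z_t)\). Projecting the backward equation on the coordinates of \(\psi\) shows that \eqref{eq:fbsde} is equivalent to
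\begin{equation}\label{eq:tree}
\left\{
\begin{aligned}
&X(he)=F\bigl(h,X(h),V(h)\bigr)\psi(h,e),\qquad X(\varnothing)=x_0,\\
&V(h)=\int\Gamma(he)\psi(h,e)^\top\mu(h,de),\qquad
\Gamma(h):=G\bigl(h,X(h),V(h)\bigr),
\end{aligned}
\right.
\end{equation}
almost surely. The increments of \(N\) are the residuals of the projection. Note that \(V_0=(Y_0,Z_0)\). We write \(\|X\|^2:=\sum_t\E|X_t|^2\). Unless stated otherwise, \(C\) denotes a constant depending only on \(K\).

The next lemma is the contraction argument of \cite[Theorem~3.6]{CZ} in this notation.

\begin{lemma}[Solvability]\label{lem:solv}
Under Assumptions~\ref{ass:lip}--\ref{ass:data}, system \eqref{eq:tree} has a unique solution of finite norm, and \(\|X\|+\|V\|+\|\Gamma\|\le C\). The \(j\)-th Picard iterate from zero is within \(C\varrho^j\) of the solution, where \(\varrho<1\) depends only on \(K\).
\end{lemma}

\begin{proof}
Let \(\Psi(X,V)\) be the pair of right-hand sides in \eqref{eq:tree}. By \eqref{eq:bessel}, the vector of squared norms of the difference of two images is at most \(K\) times the corresponding vector for the inputs. Hence \(\Psi^j\) has Lipschitz constant at most \(C\varrho^j\). Also \(\|\Psi(0,0)\|\le1\) by \eqref{eq:data}. The assertions on \((X,V)\) follow from the contraction principle, and the bound on \(\Gamma\) follows from the Lipschitz condition.
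\end{proof}

\begin{definition}[Complexity exponent]\label{def:comp}
Fix the noise model, \(\lambda\) and the coupling matrix. An algorithm knows these data and \(m,n,x_0\). A query is a triple \((h,x,v)\), and its answer is the value of \((b,\sigma,f)\) there. Queries may be chosen adaptively and at random. Let \(\comp_{m,n}(\varepsilon)\) be the least number of queries with which some algorithm returns \(\widehat V\) such that
\[
\E|\widehat V-(Y_0,Z_0)|^2\le\varepsilon^2
\]
for every system satisfying Assumptions~\ref{ass:lip} and \ref{ass:data}. The complexity exponent is
\[
\mathfrak p:=\sup_{m,n\ge1}\ \limsup_{\varepsilon\downarrow0}
\frac{\log(1+\comp_{m,n}(\varepsilon))}{\log(1/\varepsilon)}.
\]
\end{definition}

A query to \((b,\sigma,f)\) is equivalent to a query to \((F,G)\), so we work with \eqref{eq:tree}.

\begin{lemma}[Characteristic roots and comparison]\label{lem:roots}
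Under Assumption~\ref{ass:disc}, the roots of \eqref{eq:char} satisfy \(P\le z_-<1<z_+\le1/S\). The numbers \(\kappa_0:=Rz_-/(1-Sz_-)\) and \(\alpha_0:=R+S\kappa_0\) are nonnegative, and
\begin{equation}\label{eq:ident}
P+Q\kappa_0=z_-,\qquad \alpha_0z_-=\kappa_0,\qquad 1-Q\alpha_0=Sz_+ .
\end{equation}
Moreover, if nonnegative numbers \(\xi_t,\eta_t\) satisfy \(\xi_0=0\) and
\begin{equation}\label{eq:comparison}
\xi_{t+1}\le P\xi_t+Q\eta_t,\qquad
\eta_t\le R\xi_{t+1}+S\eta_{t+1},\qquad 0\le t<T,
\end{equation}
then \(\eta_0\le z_+^{-T}\eta_T\).
\end{lemma}

\begin{proof}
Equation \eqref{eq:char} is equivalent to \(\chi(z):=(z-P)(1-Sz)-QRz=0\). Since \(K\) is nonnegative with spectral radius less than \(1\), we have \(P<1\), \(S<1\) and \(\chi(1)=\det(I-K)>0\). Also \(\chi(P)\le0\) and \(\chi(1/S)\le0\). This locates the roots.

The first identity in \eqref{eq:ident} is \(\chi(z_-)=0\), and the second follows from \(\alpha_0=R/(1-Sz_-)\). Together they give \(1-Q\alpha_0=P/z_-\), which equals \(Sz_+\) because \(z_-z_+=P/S\). They also give \(\alpha_0P=\kappa_0Sz_+\).

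By \eqref{eq:comparison},
\[
\eta_t\le\alpha_0\xi_{t+1}+S(\eta_{t+1}-\kappa_0\xi_{t+1})
\le\alpha_0P\xi_t+\alpha_0Q\eta_t+S(\eta_{t+1}-\kappa_0\xi_{t+1}).
\]
Rearranging gives \(z_+(\eta_t-\kappa_0\xi_t)\le\eta_{t+1}-\kappa_0\xi_{t+1}\). Iteration proves the last assertion.
\end{proof}

\section{Upper Bounds on Infinite Horizon}\label{sec:upper}

\subsection{Complete noise}

For complete noise it is enough to truncate the tree at the depth indicated by Lemma~\ref{lem:roots}.

\begin{proposition}[Deterministic algorithm]\label{prop:complete}
Suppose that the model is complete and Assumption~\ref{ass:disc} holds. For all \(m,n\) and \(0<\varepsilon\le1/2\),
\[
\comp_{m,n}(\varepsilon)\le C(C/\varepsilon)^{p_*}\log(1/\varepsilon),
\]
and a deterministic algorithm satisfies this bound.
\end{proposition}

\begin{proof}
Replace \(F\) by zero at times \(t\ge T\) and \(G\) by zero at times \(t>T\). The new system satisfies the same assumptions, and its solution \((X^T,V^T)\) has \(V^T_T=0\). By \eqref{eq:bessel}, the numbers \(\xi_t=\E|X_t-X_t^T|^2\) and \(\eta_t=\E|V_t-V_t^T|^2\) satisfy \eqref{eq:comparison}. Therefore
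\[
|V_0-V_0^T|^2\le z_+^{-T}\E|V_T|^2\le Cz_+^{-T}.
\]
Take the least \(T\) for which this is at most \(\varepsilon^2/4\). Then \(D^T=(z_+^T)^{p_*/2}\le(C/\varepsilon)^{p_*}\). One Picard step for the truncated system uses at most \(2D^T\) queries. By Lemma~\ref{lem:solv}, \(C\log(1/\varepsilon)\) steps determine \(V_0^T\) within \(\varepsilon/2\).
\end{proof}

\subsection{General martingale noise}

For an arbitrary noise model, define
\[
\nu(h,de):=\frac{|\psi(h,e)|^2}{D}\mu(h,de),
\qquad
\psi^\sharp:=\frac{D\psi}{|\psi|^2}.
\]
Then \(\nu\) is a probability kernel, and
\begin{equation}\label{eq:tilt}
\int\zeta(\psi^\sharp)^\top d\nu=\int\zeta\psi^\top d\mu,
\qquad
\int|\zeta(\psi^\sharp)^\top|^2d\nu=D\int|\zeta|^2d\mu .
\end{equation}

For a small \(\delta>0\), put
\[
\kappa:=\kappa_0+\frac{2\delta}{S(z_+-z_-)},\qquad
\alpha:=R+S\kappa+\delta,\qquad
q:=Q\alpha,\qquad
\gamma:=\delta+\frac{S+\delta}{1-q}.
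\]
By \eqref{eq:ident}, as \(\delta\downarrow0\),
\[
\alpha(P+Q\kappa)-\kappa=(z_--2)\delta+O(\delta^2),\qquad
q=1-Sz_++O(\delta),\qquad
\gamma=z_+^{-1}+O(\delta).
\]
Hence there is \(\delta_0\in(0,1/2)\), depending only on \(K\), with the following properties for \(0<\delta\le\delta_0\). The numbers \(q\), \(\gamma\) and \(P+Q\kappa\) are bounded by a constant smaller than \(1\), we have \(\gamma\ge S\), and
\begin{equation}\label{eq:invariance}
\alpha P\le\kappa(1-q).
\end{equation}
Let \(J\) be the least positive integer with \(q^J\le\delta\), and set
\[
C_1:=4\max\{1,R+S\kappa\},\qquad
M_s:=\bigl\lceil C_1D\delta^{-1}(2/\gamma)^s\bigr\rceil,\quad s\ge1.
\]

We define random approximations \(U_l(h,x)\in\R^{n\times D}\) recursively. Put \(U_0:=0\), \(\Gamma_{-1}:=0\) and \(\Gamma_j(h,x):=G(h,x,U_j(h,x))\) for \(j\ge0\). To compute \(U_l(h,x)\) for \(l\ge1\), start from \(v_0:=U_{l-1}(h,x)\). For \(i=0,\dots,J-1\), set
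\begin{equation}\label{eq:scheme}
v_{i+1}:=\sum_{j=0}^{l-1}\frac1{M_{l-j}}\sum_{s=1}^{M_{l-j}}
(\Gamma_j-\Gamma_{j-1})\bigl(he_{ijs},F(h,x,v_i)\psi(h,e_{ijs})\bigr)\,
\psi^\sharp(h,e_{ijs})^\top .
\end{equation}
Here the \(e_{ijs}\) are independent samples from \(\nu(h,\cdot)\), and every recursive call uses fresh randomness. Finally, \(U_l(h,x):=v_J\).

The error will be measured against the tail of the exact solution,
\[
\Lambda(h):=\E\Bigl[\sum_{s\ge t}\bigl(|V(h_s)|^2+|\Gamma(h_s)|^2\bigr)\Bigm|h_t=h\Bigr],
\qquad h\in E^t.
\]
It satisfies \(\Lambda(\varnothing)\le C\) and \(\int\Lambda(he)\mu(h,de)\le\Lambda(h)\).

\begin{lemma}[Multilevel error estimate]\label{lem:mlp}
Under Assumptions~\ref{ass:lip}--\ref{ass:data}, for every \(l\ge0\), almost every history \(h\) and all \(x\in\R^m\),
\begin{equation}\label{eq:mlp}
\E|U_l(h,x)-V(h)|^2\le\kappa|x-X(h)|^2+\gamma^l\Lambda(h),
\end{equation}
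where the expectation is over the randomness of the algorithm.
\end{lemma}

\begin{proof}
The case \(l=0\) is clear. Assume \eqref{eq:mlp} at all levels below \(l\). Fix \(h\) such that \(\Lambda(h)<\infty\), equations \eqref{eq:tree} hold at \(h\), and the induction hypothesis holds at \(h\) and at \(\mu(h,\cdot)\)-almost every successor. Almost every \(h\) has these properties. Put \(\xi:=|x-X(h)|^2\).

\emph{Step 1: Bias of one inner iteration.}
Condition on \(v_i\), and write \(x'(e):=F(h,x,v_i)\psi(h,e)\). By \eqref{eq:bessel},
\[
\xi':=\int|x'(e)-X(he)|^2\mu(h,de)\le P\xi+Q|v_i-V(h)|^2.
\]
For \(0\le j<l\), the Lipschitz bound on \(G\) and the induction hypothesis give
\begin{equation}\label{eq:levelj}
\int\E|\Gamma_j(he,x'(e))-\Gamma(he)|^2\mu(h,de)
\le(R+S\kappa)\xi'+S\gamma^j\Lambda(h).
\end{equation}
By \eqref{eq:tilt}, the conditional mean of \eqref{eq:scheme} telescopes to
\[
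\int\E[\Gamma_{l-1}(he,x'(e))]\,\psi(h,e)^\top\mu(h,de).
\]
By \eqref{eq:bessel} and Jensen's inequality, its squared distance from \(V(h)\) is at most the right-hand side of \eqref{eq:levelj} with \(j=l-1\).

\emph{Step 2: Variance.}
For \(0\le j<l\), estimate \eqref{eq:levelj} and \(S<1\) imply
\[
\int\E|(\Gamma_j-\Gamma_{j-1})(he,x'(e))|^2\mu(h,de)
\le C_1\bigl(\xi'+\gamma^{j-1}\Lambda(h)\bigr).
\]
For \(j=0\) we have also used \(\int|\Gamma(he)|^2\mu(h,de)\le\Lambda(h)\). The summands in \eqref{eq:scheme} are conditionally independent. By \eqref{eq:tilt}, the conditional variance of \(v_{i+1}\) is at most
\[
\delta\sum_{s=1}^{l}(\gamma/2)^s\bigl(\xi'+\gamma^{l-s-1}\Lambda(h)\bigr)
\le\delta\xi'+\delta\gamma^{l-1}\Lambda(h).
\]

\emph{Step 3: Iteration.}
Let \(\eta_i:=\E|v_i-V(h)|^2\). Adding the two bounds yields
\[
\eta_{i+1}\le\alpha(P\xi+Q\eta_i)+(S+\delta)\gamma^{l-1}\Lambda(h).
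\]
By \eqref{eq:invariance},
\[
\eta_{i+1}-\kappa\xi\le q(\eta_i-\kappa\xi)+(S+\delta)\gamma^{l-1}\Lambda(h).
\]
The induction hypothesis at \(h\) gives \(\eta_0-\kappa\xi\le\gamma^{l-1}\Lambda(h)\). Consequently,
\[
\eta_J-\kappa\xi\le\Bigl(q^J+\frac{S+\delta}{1-q}\Bigr)\gamma^{l-1}\Lambda(h)\le\gamma^l\Lambda(h).
\qedhere
\]
\end{proof}

\begin{theorem}[Polynomial cost for general noise]\label{thm:upper}
Under Assumption~\ref{ass:disc}, there is \(C\), depending only on \(K\), such that for every noise model, all \(m,n\) and \(0<\varepsilon\le1\),
\[
\comp_{m,n}(\varepsilon)\le(C/\varepsilon)^{p_*+C\log\log(d+15)}.
\]
Per query, the algorithm uses at most one sample from \(\nu\) and \(O((m+n)D)\) arithmetic operations.
\end{theorem}

\begin{proof}
Let \(c_l\) be the number of queries made by \(U_l\), with \(c_0=c_{-1}=0\). Then
\[
c_l\le c_{l-1}+J\Bigl(1+\sum_{j=0}^{l-1}M_{l-j}(2+c_j+c_{j-1})\Bigr).
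\]
Put \(A:=C_1D/\delta\) and \(B:=34JA/\gamma\), and note that \(M_s\le2A(2/\gamma)^s\). If \(c_j\le B^j\) for \(0\le j<l\), the sum over \(j\) is at most
\[
8AB^l\sum_{s\ge1}\Bigl(\frac2{\gamma B}\Bigr)^s\le\frac{32A}{\gamma}B^{l-1}.
\]
Thus \(c_l\le B^l\) by induction.

By Lemma~\ref{lem:mlp}, \(\E|U_l(\varnothing,x_0)-V_0|^2\le C\gamma^l\). Take the least \(l\) for which this is at most \(\varepsilon^2\). Since \(\gamma\ge S\), we obtain
\[
c_l\le(C/\varepsilon)^{p},\qquad p:=\frac{2\log B}{\log(1/\gamma)}.
\]
Choose \(\delta:=\delta_0/\log(d+15)\). Then \(J\le C/\delta\), and
\[
\log B\le\log D+C\log\log(d+15),
\qquad
\frac1{\log(1/\gamma)}\le\frac1{\log z_+}+C\delta .
\]
As \(\delta\log D\le1\), it follows that \(p\le p_*+C\log\log(d+15)\). The counts of samples and operations are read off from \eqref{eq:scheme}.
\end{proof}

\begin{remark}[The whole trajectory]
Along an observed path, put \(\widehat X_0=x_0\), \(\widehat V_t=U_l(h_t,\widehat X_t)\) and \(\widehat X_{t+1}=F(h_t,\widehat X_t,\widehat V_t)\psi(h_t,e_{t+1})\). By \eqref{eq:mlp}, the mean square errors \(\xi_t\) of \(\widehat X_t\) and \(\eta_t\) of \(\widehat V_t\) satisfy
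\[
\eta_t\le\kappa\xi_t+C\gamma^l,\qquad
\xi_{t+1}\le(P+Q\kappa)\xi_t+C\gamma^l.
\]
Hence \(\sup_t(\xi_t+\eta_t)\le C\gamma^l\). The same cost per time step therefore approximates the rescaled solution uniformly in time.
\end{remark}

\section{Lower Bound and the Complexity Exponent}\label{sec:lower}

We now construct systems whose initial value reveals a sign that is hidden from every algorithm making too few queries. Assumption~\ref{ass:disc} is in force, and the noise is i.i.d.\ in the first two subsections.

\subsection{Hiding a sign in conditional moments}

Let \(\mathcal A\) be a partition of \(E\) into \(L\) measurable cells of positive probability, and put
\[
\varphi:=\E_\mu[\psi\mid\mathcal A],
\qquad
\beta:=D^{-1}\E_\mu|\varphi|^2\le1 .
\]
Since \(\psi\) is square-integrable, \(\beta\) can be made arbitrarily close to \(1\). Fix \(k\ge1\). For a word \(w=(w_1,\dots,w_k)\in\mathcal W:=\mathcal A^k\), let \(\mu(w)\) be its probability, and define
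\[
\Phi(w):=\varphi(w_k)\otimes\dots\otimes\varphi(w_1)\in\R^{D^k},
\qquad
\omega(w):=(D\beta)^{-k/2}|\Phi(w)|>0 .
\]
Then \(\sum_w\mu(w)\omega(w)^2=1\). For a sign pattern \(s\in\{-1,1\}^{\mathcal W}\), put
\begin{equation}\label{eq:Pi}
\Pi s:=\sum_{w}\mu(w)\omega(w)s_w\Phi(w)
=\E\bigl[\omega(w)s_w\,\psi(e_k)\otimes\dots\otimes\psi(e_1)\bigr].
\end{equation}
In the last expression, \(w\) is the word of cells containing the independent innovations \(e_1,\dots,e_k\). The coordinates of the tensor product are orthonormal, so \(|\Pi s|\le1\). Finally, set
\begin{equation}\label{eq:r}
\tau:=\frac{\beta^{k/2}}6,
\qquad
r:=\left\lceil\frac{D^k\tau^2/2+\log\tau}{\log(L^k+1)}\right\rceil .
\end{equation}
We assume \(r\ge1\), which holds for large \(k\) whenever \(D\beta>1\).

\begin{lemma}[Separated and locally indistinguishable patterns]\label{lem:hide}
There are probability measures \(\pi_+,\pi_-\) on \(\{-1,1\}^{\mathcal W}\) with disjoint supports such that:
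\begin{enumerate}[label=\textup{(\roman*)}]
\item \(|\Pi s-\Pi s'|\ge\tau\) for all distinct \(s,s'\in\supp\pi_+\cup\supp\pi_-\);
\item every set of fewer than \(r\) coordinates has the same joint law under \(\pi_+\) and \(\pi_-\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: A large separated family.}
Let \(\mathcal K\) be a maximal family of patterns whose images under \(\Pi\) are pairwise at least \(\tau\) apart. Let \(A\) be uniform on \(\{-D^{-k/2},D^{-k/2}\}^{D^k}\), so that \(|A|=1\). Let \(s^A_w\) be the sign of \(\ip A{\Phi(w)}\), with \(+1\) in case of a tie. Then
\[
\zeta:=\ip A{\Pi s^A}=\sum_w\mu(w)\omega(w)|\ip A{\Phi(w)}|\in[0,1].
\]
Khintchine's inequality gives \(\E|\ip Ay|\ge|y|/\sqrt{3D^k}\). Hence \(\E\zeta\ge\beta^{k/2}/\sqrt3\ge3\tau\), and so \(\mathbb P(\zeta\ge2\tau)\ge\tau\).

By maximality, some \(s\in\mathcal K\) has \(|\Pi s-\Pi s^A|<\tau\). On the event \(\zeta\ge2\tau\), this pattern satisfies \(\ip A{\Pi s}>\tau\). For each fixed \(s\), Hoeffding's inequality bounds the probability of the latter event by \(\exp(-D^k\tau^2/2)\). Therefore
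\[
\#\mathcal K\ge\tau\exp(D^k\tau^2/2)>(L^k+1)^{r-1}.
\]

\emph{Step 2: Matching the marginals.}
There are at most \((L^k+1)^{r-1}\) monomials \(\prod_{w\in I}s_w\) with \(\#I<r\). Thus some nonzero signed measure on \(\mathcal K\) annihilates all of them. It annihilates the constant monomial, so its positive and negative parts have equal mass. Normalize these parts to obtain \(\pi_+\) and \(\pi_-\). Every function of fewer than \(r\) signs is a linear combination of the monomials above, which proves (ii).
\end{proof}

Fix \(\ell\ge1\) and a sign \(s_\varnothing\). We generate signs \(s_\bw\), for \(\bw\in\mathcal W^i\) and \(i\le\ell\), level by level. Given the signs up to level \(i\), the patterns \(s_{\bw\bullet}:=(s_{\bw w})_{w\in\mathcal W}\), \(\bw\in\mathcal W^i\), are independent. The law of \(s_{\bw\bullet}\) is \(\pi_+\) or \(\pi_-\) according to the sign \(s_\bw\). The signs at level \(\ell\) are called leaves.

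\begin{lemma}[Composition]\label{lem:compose}
If an adaptive randomized algorithm reads fewer than \(r^\ell\) leaves and has no other access to the signs, then the law of its output does not depend on \(s_\varnothing\).
\end{lemma}

\begin{proof}
We first show that the law of any fixed set \(I\) of fewer than \(r^\ell\) leaves does not depend on \(s_\varnothing\). We use induction on \(\ell\), the case \(\ell=0\) being trivial. Call a child of the root heavy if at least \(r^{\ell-1}\) elements of \(I\) lie in its subtree. There are fewer than \(r\) heavy children. Given the signs of all children, their subtrees are independent. By induction, the conditional law of the leaves in \(I\) depends only on the signs of the heavy children. The claim now follows from Lemma~\ref{lem:hide}(ii).

After its random seed is fixed, the algorithm is a decision tree. Each branch is the event that a fixed set of fewer than \(r^\ell\) leaves takes prescribed values. Its probability is therefore the same for both values of \(s_\varnothing\).
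\end{proof}

\subsection{Embedding into a fully coupled system}

We use the sequence that attains equality in \eqref{eq:comparison}. Put
\[
\bar\xi_j:=Q\,\frac{z_+^j-z_-^j}{z_+-z_-},
\qquad
\bar\eta_j:=z_+^j+\kappa_0\bar\xi_j .
\]
Then \(\bar\xi_0=0\), \(\bar\eta_0=1\) and \(z_+^j\le\bar\eta_j\le Cz_+^j\). Since \(\bar\xi_{j+1}=z_-\bar\xi_j+Qz_+^j\), the identities \eqref{eq:ident} give
\begin{equation}\label{eq:extremal}
\bar\xi_{j+1}=P\bar\xi_j+Q\bar\eta_j,
\qquad
\bar\eta_j=R\bar\xi_{j+1}+S\bar\eta_{j+1}.
\end{equation}
For \(x,v\) in a common Euclidean space, define
\[
F_j(x,v):=\frac{P\bar\xi_j^{1/2}x+Q\bar\eta_j^{1/2}v}{\bar\xi_{j+1}^{1/2}}\quad(j\ge0),
\qquad
G_j(x,v):=\frac{R\bar\xi_j^{1/2}x+S\bar\eta_j^{1/2}v}{\bar\eta_{j-1}^{1/2}}\quad(j\ge1),
\]
with \(F_j:=0\) if \(Q=0\). By \eqref{eq:extremal} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:linlip}
|F_j(x,v)|^2\le P|x|^2+Q|v|^2,
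\qquad
|G_j(x,v)|^2\le R|x|^2+S|v|^2 .
\end{equation}

\begin{proposition}[Lower bound for a given block length]\label{prop:block}
Let \(\theta:=\frac\tau2(S/\bar\eta_{k-1})^{1/2}\) and \(m=n=D^{k-1}\). For every \(\ell\ge1\),
\[
\comp_{m,n}(\varepsilon)\ge r^\ell
\qquad\text{whenever}\qquad
\varepsilon<\tfrac12e^{-\lambda/2}\theta^\ell .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Construction of the coefficients.}
For \(0\le j\le k\), let \(\HH_j:=(\R^D)^{\otimes(k-j)}\), with \(\HH_k=\R\). For \(j\ge1\), embed \(\HH_j\) isometrically in \(\R^n\), and call the image its vector copy. For \(j<k\), the space \(\HH_j=\HH_{j+1}\otimes\R^D\) also has a matrix copy. It consists of the \(n\times D\) matrices with columns in \(\HH_{j+1}\), where \(\zeta\otimes\psi\) corresponds to \(\zeta\psi^\top\).

At time \(ik+j\), with \(0\le j<k\), let \(\bar x,\bar v\in\HH_j\) be the orthogonal projections of \(x\) and \(v\) on the vector and matrix copies, respectively. For \(j=0\), put \(\bar x:=0\). Values of \(F\) are read in the matrix copy and values of \(G\) in the vector copy. Scalar values of \(G\) lie in \(\HH_k\).

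A history at time \(ik\) determines a sequence of words \(\bw\in\mathcal W^i\). Let \(\omega(\bw)\) be the product of their weights, so that \(\E\,\omega(\bw)^2=1\). Define
\[
a_i:=\tfrac12e^{-\lambda/2}\theta^{\ell-i}\quad(0\le i\le\ell),
\qquad
\vartheta(\bw):=a_{i+1}\,\omega(\bw)\,\bar\eta_{k-1}^{-1/2}\quad(0\le i<\ell),
\]
and
\[
g(y):=\max\bigl\{\tau/2-\dist(y,\Pi(\supp\pi_+)),\,-\tau/2\bigr\},\qquad y\in\HH_0 .
\]
The function \(g\) is \(1\)-Lipschitz and bounded by \(\tau/2\). By Lemma~\ref{lem:hide}(i), it equals \(\pm\tau/2\) on \(\Pi(\supp\pi_\pm)\).

Given a realization of the signs, take \(x_0=0\) and set
\[
\begin{aligned}
F(h,x,v)&:=F_j(\bar x,\bar v)
&&\text{at time }ik+j,\quad 0\le i<\ell,\ \ 0\le j\le k-2,\\
G(h,x,v)&:=G_j(\bar x,\bar v)
&&\text{at time }ik+j,\quad 0\le i<\ell,\ \ 1\le j\le k-1,\\
G(h,x,v)&:=\sqrt S\,\vartheta(\bw)\,g\bigl(\bar v/\vartheta(\bw)\bigr)
&&\text{at time }ik,\quad 1\le i<\ell,\\
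G(h,x,v)&:=a_\ell\,\omega(\bw)\,s_\bw
&&\text{at time }\ell k.
\end{aligned}
\]
All remaining values of \(F\) and \(G\) are zero.

The Lipschitz condition follows from \eqref{eq:linlip} and the Lipschitz bound on \(g\). At the origin, \(F\) vanishes. The value \(G(h,0,0)\) vanishes except at times \(ik\), \(1\le i\le\ell\), where its absolute value is at most \(a_i\omega(\bw)\). Since \(\theta\le1/12\), we have \(e^\lambda\sum_ia_i^2\le1\). Thus \eqref{eq:data} holds, and Lemma~\ref{lem:solv} provides the solution \((X,V)\).

\emph{Step 2: Transfer across one block.}
By construction, \(X\) vanishes at times \(ik\). At time \(ik+j\), the values of \(X\) and \(V\) lie in the respective copies of \(\HH_j\). Condition on a history \(h\) at time \(ik\), with \(i<\ell\), and let \(e_1,\dots,e_k\) be the next innovations. Define the following elements of \(\HH_0\), for \(0\le j<k\):
\begin{align*}
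\mathbf x_j&:=\E\bigl[X(he_1\cdots e_j)\otimes\psi(e_j)\otimes\dots\otimes\psi(e_1)\bigr],\\
\mathbf v_j&:=\E\bigl[V(he_1\cdots e_j)\otimes\psi(e_j)\otimes\dots\otimes\psi(e_1)\bigr],\\
\mathbf a&:=\E\bigl[\Gamma(he_1\cdots e_k)\,\psi(e_k)\otimes\dots\otimes\psi(e_1)\bigr].
\end{align*}
For almost every \(h\), these expectations are finite by the Cauchy--Schwarz inequality. The maps \(F_j,G_j\) are linear combinations with scalar coefficients, and \(\E[\psi\psi^\top]=I_D\). Hence \eqref{eq:tree} gives
\[
\mathbf x_0=0,\qquad \mathbf v_{k-1}=\mathbf a,\qquad
\mathbf x_{j+1}=F_j(\mathbf x_j,\mathbf v_j),\quad
\mathbf v_j=G_{j+1}(\mathbf x_{j+1},\mathbf v_{j+1})\quad(0\le j\le k-2).
\]
By \eqref{eq:extremal}, one solution of this finite system is
\[
(\mathbf x_j,\mathbf v_j)=\bar\eta_{k-1}^{-1/2}\bigl(\bar\xi_j^{1/2}\mathbf a,\ \bar\eta_j^{1/2}\mathbf a\bigr).
\]
By \eqref{eq:linlip}, the squared differences of two solutions satisfy \eqref{eq:comparison} with \(T=k-1\) and \(\eta_T=0\). Lemma~\ref{lem:roots} shows that \(\mathbf v_0\) is unique. Therefore
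\begin{equation}\label{eq:transfer}
V(h)=\bar\eta_{k-1}^{-1/2}\,\mathbf a .
\end{equation}

\emph{Step 3: Decoding the signs.}
We claim that \(\Gamma(h)=a_i\omega(\bw)s_\bw\) almost surely at time \(ik\), for \(1\le i\le\ell\). This holds for \(i=\ell\). If it holds for \(i+1\), then \eqref{eq:transfer} and \eqref{eq:Pi} give
\begin{equation}\label{eq:decoded}
V(h)=\vartheta(\bw)\,\Pi s_{\bw\bullet}\qquad\text{at time }ik.
\end{equation}
For \(i\ge1\), it follows that \(\Gamma(h)=\sqrt S\,\vartheta(\bw)\tau s_\bw/2=a_i\omega(\bw)s_\bw\), proving the claim.

For \(i=0\), equation \eqref{eq:decoded} shows that \(V_0\) belongs to \(\mathcal V_\pm:=\vartheta(\varnothing)\Pi(\supp\pi_\pm)\) when \(s_\varnothing=\pm1\). Moreover,
\[
\dist(\mathcal V_+,\mathcal V_-)\ge\vartheta(\varnothing)\tau=2a_0/\sqrt S\ge2a_0 .
\]

\emph{Step 4: Error of an algorithm.}
Only the coefficient at time \(\ell k\) depends on the signs. Thus the answer to a query depends on at most one leaf, whose position is determined by the query. Suppose that an algorithm makes fewer than \(r^\ell\) queries. By Lemma~\ref{lem:compose}, its output \(\widehat V\) has the same law for both values of \(s_\varnothing\). Since
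\[
\dist(\widehat V,\mathcal V_+)+\dist(\widehat V,\mathcal V_-)\ge2a_0,
\]
its mean error is at least \(a_0\) for one of these values. Hence its root mean square error is at least \(a_0\) for some fixed realization of the signs.
\end{proof}

\subsection{The complexity exponent}

For complete noise, the independence assumption can be removed by a change of variables.

\begin{lemma}[Equivalence of complete models]\label{lem:equiv}
For fixed \(d,m,n,\lambda\) and coupling matrix, all complete models have the same function \(\comp_{m,n}\).
\end{lemma}

\begin{proof}
The matrix \(O_h\) with columns \(\mu(h,e)^{1/2}\psi(h,e)\), \(e\in E\), is orthogonal. Let \(c_h>0\) be the square root of the probability of \(h\). Put \(\widetilde X(h):=c_hX(h)\), \(\widetilde V(h):=c_hV(h)O_h\), and
\[
\widetilde F(h,x,v):=c_hF(h,x/c_h,vO_h^\top/c_h)O_h,
\qquad
\widetilde G(h,x,v):=c_hG(h,x/c_h,vO_h^\top/c_h).
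\]
With \(\mathbf 1_e\) denoting the coordinate vectors, \eqref{eq:tree} becomes
\[
\widetilde X(he)=\widetilde F\bigl(h,\widetilde X(h),\widetilde V(h)\bigr)\mathbf 1_e,
\qquad
\widetilde V(h)\mathbf 1_e=\widetilde G\bigl(he,\widetilde X(he),\widetilde V(he)\bigr).
\]
The Lipschitz constants are unchanged, and the expectations in \eqref{eq:data} become sums over histories. The transformed problem does not involve \(\mu\) or \(\psi\). The transformation is invertible, maps queries to queries, and is an isometry on \(V_0\).
\end{proof}

\begin{theorem}[Complexity exponent]\label{thm:main}
Suppose that Assumption~\ref{ass:disc} holds. Let \(p_*\) be given by \eqref{eq:char}--\eqref{eq:pstar}, and let \(\mathfrak p\) be as in Definition~\ref{def:comp}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every noise model, \(\mathfrak p\le p_*+C\log\log(d+15)\), where \(C\) depends only on \(K\).
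\item Suppose that the model is i.i.d.\ or complete. For every \(p<p_*\), there is a dimension \(n\) such that \(\comp_{n,n}(\varepsilon)\ge\varepsilon^{-p}\) for all sufficiently small \(\varepsilon\). Hence \(\mathfrak p\ge p_*\).
\item For every complete model, \(\mathfrak p=p_*\), and a deterministic algorithm attains this exponent.
\end{enumerate}
In particular, for fixed \(K\), we have \(\mathfrak p/p_*\to1\) as \(d\to\infty\), uniformly over i.i.d.\ models.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:upper}. In (ii), Lemma~\ref{lem:equiv} allows us to assume that the model is i.i.d. Choose a partition with \(D\beta>1\). For large \(k\) and \(n=D^{k-1}\), Proposition~\ref{prop:block} gives
\begin{equation}\label{eq:liminf}
\liminf_{\varepsilon\downarrow0}\frac{\log\comp_{n,n}(\varepsilon)}{\log(1/\varepsilon)}
\ge\frac{\log r}{\log(1/\theta)}.
\end{equation}
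By \eqref{eq:r} and the bounds on \(\bar\eta_{k-1}\), as \(k\to\infty\),
\[
\frac{\log r}{k}\longrightarrow\log(D\beta),
\qquad
\frac{\log(1/\theta)}{k}\longrightarrow\frac12\log\frac{z_+}\beta .
\]
Taking first \(\beta\) close to \(1\) and then \(k\) large makes the right-hand side of \eqref{eq:liminf} exceed \(p\). This proves (ii). Part (iii) follows from (ii) and Proposition~\ref{prop:complete}.
\end{proof}

\begin{remark}[Behavior at the discount threshold]
When \(e^\lambda\) equals the spectral radius of the coupling matrix, the roots of \eqref{eq:char} are \(1\) and \(\mathcal P/\mathcal S\). As \(e^\lambda\) decreases to this value, \(p_*\) therefore tends to infinity if \(\mathcal S\ge\mathcal P\). If \(\mathcal S<\mathcal P\), it tends to the finite limit \(2\log(d+1)/\log(\mathcal P/\mathcal S)\). As \(\lambda\to\infty\), we have \(z_+\sim e^\lambda/\mathcal S\).
\end{remark}

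\begin{remark}[Scalar equations]\label{rem:scalar}
In a complete i.i.d.\ model, take \(k=1\) and the partition into points. Then \(\beta=1\), \(\tau=1/6\), and \(r\) equals
\begin{equation}\label{eq:rd}
r_d:=\left\lceil\frac{D/72-\log6}{\log(D+1)}\right\rceil=d^{1-o(1)}\qquad(d\to\infty).
\end{equation}
When \(r_d\ge1\), inequality \eqref{eq:liminf} bounds the exponent for \(m=n=1\) from below by
\(2\log r_d/(\lambda+\log(144/\mathcal S))\). Its ratio to \(p_*\) tends to \(1\) when both \(d\) and \(\lambda\) tend to infinity.
\end{remark}

\section{A Financial Example: Constrained Liability Tracking}\label{sec:example}

In \cite[Section~5]{CZ}, a constrained portfolio is characterized by a projection involving the adjoint process. We now study the cost of evaluating such a characterization in a related linear-quadratic model with \(d\) risky contracts. Processes in this section are not rescaled.

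At time \(t\), an investor chooses positions \(u_t^1\in\R^D\) in a bond and the risky contracts, together with a cash injection \(u_t^2\in\R\). The positions pay
\[
X_{t+1}=\ip{u_t^1}{(1,\Delta W_t)},\qquad X_0=0 .
\]
The control \(u_t=(u_t^1,u_t^2)\) is adapted, has \(\|u\|_\lambda<\infty\), and lies in a deterministic closed convex set \(\mathcal U_t\ni0\). Given an adapted liability \(c\) with \(\|c\|_\lambda\le1\), the investor minimizes
\[
\mathcal J(u)=\frac12\sum_{t=0}^\infty e^{-\lambda t}\,
\E\bigl[(X_t+u_t^2-c_t)^2+|u_t|^2\bigr].
\]
This functional is continuous and strongly convex, so it has a unique minimizer \(\bar u\). Its gradient for the norm \(\|\cdot\|_\lambda\) is
\begin{equation}\label{eq:grad}
\nabla_t=\bigl(u_t^1+V_t,\ 2u_t^2+X_t-c_t\bigr),
\qquad
V_t=e^{-\lambda}\E\bigl[(X_{t+1}+u_{t+1}^2-c_{t+1})(1,\Delta W_t)\mid\F_t\bigr].
\end{equation}
Hence an admissible control is optimal if, almost surely,
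\begin{equation}\label{eq:vi}
\ip{\nabla_t}{a-u_t}\ge0\qquad\text{for all }a\in\mathcal U_t\text{ and }t\ge0.
\end{equation}

An algorithm knows the constraint sets, and a query returns the liability at one history. Let \(\mathfrak p_{\rm ctl}\) be the exponent for computing \(\bar u_0\), defined as in Definition~\ref{def:comp} with the worst case over \(c\) and \(\{\mathcal U_t\}\).

\begin{theorem}[Cost of the optimal portfolio]\label{thm:control}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(e^\lambda>4\), then for every noise model,
\[
\mathfrak p_{\rm ctl}\le\frac{2\log(d+1)}{\lambda-\log4}+C_\lambda\log\log(d+15),
\]
where \(C_\lambda\) depends only on \(\lambda\).
\item Suppose that the model is complete and i.i.d.\ with equally likely branches, and that \(r_d\ge1\) in \eqref{eq:rd}. Then, for every \(\lambda>0\),
\[
\mathfrak p_{\rm ctl}\ge\frac{2\log r_d}{\lambda+14}=\frac{(2-o(1))\log d}{\lambda+14}.
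\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let \(\mathfrak u_t(x,v)\) minimize
\[
\tfrac12|u^1|^2+(u^2)^2+\ip v{u^1}+xu^2
\]
over \(\mathcal U_t\). By strong convexity, \(\mathfrak u_t\) is \(1\)-Lipschitz in \((x,v)\). Also \(\mathfrak u_t(0,0)=0\). Condition \eqref{eq:vi} says that \(u_t=\mathfrak u_t(X_t-c_t,V_t)\). The optimality system is therefore \eqref{eq:fbsde} with \(m=n=1\) and
\[
\mathbf F=\mathfrak u_t^1(x-c_t,v),\qquad
\mathbf G=x-c_t+\mathfrak u_t^2(x-c_t,v).
\]
Assumption~\ref{ass:lip} holds with the matrix \(\begin{psmallmatrix}1&1\\4&2\end{psmallmatrix}\), whose spectral radius is less than \(4\). The sum in Assumption~\ref{ass:data} is at most \(5\), which affects only constants by Remark~\ref{rem:class}. For the polynomial \(\chi\) in the proof of Lemma~\ref{lem:roots},
\[
\chi(e^\lambda/4)=\tfrac18e^\lambda-\tfrac32e^{-\lambda}>0,
\]
so \(z_+>e^\lambda/4\). Each evaluation of \((\mathbf F,\mathbf G)\) uses one value of \(c\), and \(\bar u_0=\mathfrak u_0(-c_0,V_0)\). Theorem~\ref{thm:upper} gives the bound.

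(ii) Apply Lemma~\ref{lem:hide} with the choices in Remark~\ref{rem:scalar}. Here \(\ip{\psi(e)}{\psi(e')}\) equals \(D\) if \(e=e'\) and is zero otherwise. Thus \(\omega=1\), \(|\Pi s|=1\) and \(\ip{\Pi s}{\psi(e)}=s_e\). For \(s\in\supp\pi_\pm\), put \(o(s):=(-\Pi s,\pm1)\). Let \(\mathcal O\) consist of these points and the origin.

Fix \(\ell\ge1\), generate the signs \(s_h\) as in Section~\ref{sec:lower}, and set
\[
a_t:=e^{\lambda\ell/2}\bigl(864e^\lambda\bigr)^{t-\ell},\qquad0\le t\le\ell.
\]
Take \(\mathcal U_t:=a_t\operatorname{conv}\mathcal O\) for \(t<\ell\) and \(\mathcal U_t:=\{0\}\) for \(t\ge\ell\). Let \(c_\ell(h):=-a_\ell s_h\), and let \(c_t:=0\) at all other times. Then \(\|c\|_\lambda=1\).

We claim that the optimal control is \(u_t(h)=a_to(s_{h\bullet})\) for \(t<\ell\). Under this control, for \(t<\ell\),
\[
(u^2_{t+1}-c_{t+1})(he)=a_{t+1}s_{he},
\qquad |X_t|\le a_t.
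\]
Writing \(y:=\Pi s_{h\bullet}\), we obtain from \eqref{eq:grad}
\[
\nabla_t=(864a_ty,0)+\bigl((1+e^{-\lambda})u_t^1,\ 2u_t^2+X_t\bigr).
\]
The last vector has norm at most \(4a_t\). Let \(o'\in\mathcal O\) differ from \(o:=o(s_{h\bullet})\). Then \(|o'-o|\le3\). Moreover, \(\ip{(y,0)}{o'-o}\) equals \(1\) if \(o'=0\), and equals \(\frac12|y-\Pi s'|^2\ge1/72\) if \(o'=o(s')\). In both cases,
\[
\ip{\nabla_t}{o'-o}\ge\frac{864}{72}a_t-12a_t=0 .
\]
This proves \eqref{eq:vi} for \(t<\ell\). It is trivial for \(t\ge\ell\), so the claim follows.

In particular, \(\bar u_0^2=a_0s_\varnothing\), where \(a_0=(864e^{\lambda/2})^{-\ell}\). The constraint sets do not depend on the generated signs, and each query reveals at most one leaf. By Lemma~\ref{lem:compose}, an error below \(a_0\) requires at least \(r_d^\ell\) queries. Since \(2\log864<14\), the bound follows.
\end{proof}

Thus, in the equally weighted complete market, \(\mathfrak p_{\rm ctl}\) is asymptotic to \(2\lambda^{-1}\log d\) when first \(d\) and then \(\lambda\) tend to infinity. This is the leading term of \(p_*\) in the same limit. To this order, a scalar state, linear dynamics and a strongly convex cost do not make the constrained problem cheaper than a general fully coupled system.

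\end{document}
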